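# Decorrelating Distributed Example Orders for an Optimal Quadratic Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinated Distributed Gradient Balancing (CD-GraB) chooses the example orders of $m$ workers jointly. With $n$ examples per worker, it attains error $\tilde O((mnT)^{-2})$ after $T$ epochs under the Polyak-Łojasiewicz (P.L.) condition, which is a linear speedup in $m$. We ask whether coordination can achieve more. With only Lipschitz gradients, we prove that it cannot. With Lipschitz Hessians, the speedup becomes *quadratic* once $m$ exceeds the dimension $d$: for large $T$, the optimal error is $\tilde\Theta(\min\{d,m\}^2/(m^4n^2T^2))$. Our algorithm, Cube-GraB, attains this rate by changing only the server's ordering rule. It makes each minibatch's curvature error nearly uncorrelated with its gradient error, without observing any curvature. The matching lower bound holds for all example orders and all learning-rate schedules in the stable range. We also obtain the optimal constant-learning-rate bound for non-convex objectives.

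## 1 Introduction

The order in which SGD visits its examples affects how quickly it converges. Gradient Balancing (GraB) [14] uses one epoch's gradients to order the next, and reaches error $\tilde O((NT)^{-2})$ on P.L. objectives with $N$ examples. Cha et al. [6] show that this is optimal when each step uses one example. Cooper et al. [8] extend GraB to $m$ workers that each hold $n=N/m$ examples. Their algorithm, CD-GraB, keeps the error at $\tilde O((NT)^{-2})$ while taking $m$ times fewer steps.

It is tempting to conclude that CD-GraB is optimal too, since it parallelizes an optimal method perfectly. However, its server also decides which examples *share* a step, and the single-example lower bound does not account for this freedom. This suggests a question:

> *Is a linear speedup the most that workers can gain by coordinating their example orders?*

The answer depends on the smoothness of the losses and on the dimension. **With Lipschitz Hessians, the optimal speedup is linear up to $m=d$ workers and quadratic beyond that point.** The table gives the worst-case rates under the P.L. condition, for $d\ge2$ and large $T$, up to logarithms.

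| Setting | Optimal error | Steps $nT$ to reach error $\epsilon$ |
|---|---|---|
| Lipschitz gradients, fixed $d$ | $1/(m^2n^2T^2)$ | $1/(m\sqrt\epsilon)$ |
| Lipschitz Hessians, $m\le d$ | $1/(m^2n^2T^2)$ | $1/(m\sqrt\epsilon)$ |
| Lipschitz Hessians, $m\ge d$ | $d^2/(m^4n^2T^2)$ | $d/(m^2\sqrt\epsilon)$ |

In the last regime, adding workers reduces even the *total* number of gradient evaluations. Our contributions are to:

- Introduce Cube-GraB, an online ordering algorithm with the same gradient evaluations, communication, and SGD update as CD-GraB (Section 3);
- Prove its quadratic speedup on non-convex and P.L. objectives (Section 4);
- Prove matching lower bounds, and show that the extra speedup is impossible with Lipschitz gradients alone (Section 5).

## 2 Preliminaries and Related Work

We first fix the distributed setting, and then review CD-GraB and the results closest to ours.

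**Distributed example ordering.** Worker $i\in[m]$ holds losses $f^i(\cdot\,;j):\mathbb R^d\to\mathbb R$ for $j\in[n]$, where $n$ is even. Examples never move between workers. We set $f^i=\frac1n\sum_jf^i(\cdot\,;j)$ and minimize $f=\frac1m\sum_if^i$, whose infimum $f^*$ is finite. Given permutations $\pi_1,\dots,\pi_m$, step $j$ of an epoch is

$$w\leftarrow w-\alpha G_j(w),\qquad G_j(w)=\frac1m\sum_{i=1}^m\nabla f^i(w;\pi_i(j)).\tag{1}$$

Norms are Euclidean or operator norms. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithms.

**Pair balancing.** CD-GraB keeps the prefix sums of $G_j-\nabla f$ small, a task that [8] calls *parallel herding*. For each worker, its $\mathsf{PairBalance}$ routine assigns a sign to the difference of the gradients at steps $2k-1$ and $2k$. The sign sends one of these examples to position $k$ of the next epoch and the other to position $n+1-k$. The signs come from the self-balancing walk [1, 11]: given a running sum $h$, a new difference $y$, and a threshold $A$, the sign has mean $-\langle h,y\rangle/A$. The resulting rates are $\tilde O((mnT)^{-2/3}+T^{-1})$ for non-convex objectives and $\tilde O((mnT)^{-2})$ under the P.L. condition.

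**Other orderings.** Distributed random reshuffling has error $\tilde\Theta(1/(mnT^2))$ [19]. Carrell et al. [5] improve the dimension dependence of gradient balancing for nearly low-rank gradients. With a Lipschitz Hessian, Li [13] proves the rate $\tilde O((NT)^{-2}+N^{-1}T^{-3})$ for centralized reshuffling on strongly convex objectives. Combining an order with its reversal cancels order-dependent second-order terms [15, 16, 17]. To our knowledge, no earlier worst-case guarantee for (1) improves on the factor $m^{-2}$ in the $T^{-2}$ term. Methods that use momentum [17] or reweight examples [9] change the update (1), and are outside our setting.

**Lower bounds.** The bounds for arbitrary permutations in [6, 16] concern one example per step and a constant learning rate. Ours concern every $m$, and our P.L. bounds allow varying learning rates.

## 3 Cube-GraB: An Ordering Algorithm with Quadratic Speedup

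We explain which error survives parallel herding (Section 3.1), design a balancing routine to reduce it (Section 3.2), and assemble the complete algorithm (Section 3.3).

### 3.1 What parallel herding leaves behind

This subsection is motivation, and the proofs do not rely on it. Suppose that we run an epoch and then repeat it in reverse order. Near a stationary point, Taylor expansion shows that the average step direction is approximately

$$\nabla f+\frac{\alpha}{2n}\sum_{j=1}^n\big(\nabla G_j-\nabla^2f\big)\big(G_j-\nabla f\big).\tag{2}$$

This product of curvature error and gradient error is a familiar source of bias [12, 18]. In fixed dimension, herding makes the gradient error $\tilde O(1/m)$. That is best possible, because there may be only one worker with noisy gradients. To obtain a bias of order $\alpha/m^2$, we will make the two factors *nearly uncorrelated*.

$\mathsf{PairBalance}$ does not decorrelate them enough. Take $d=1$, gradient differences $y_i=m^{-1/2}$, Hessian differences $J_i=1$, and $A\ge2$. The running sums satisfy $\mathbb Eh_i^2\ge(1-1/m)\mathbb Eh_{i-1}^2+1/m$. Hence the signs $s_i$ satisfy

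$$\mathbb E\Big[\Big(\sum_is_iJ_i\Big)\Big(\sum_is_iy_i\Big)\Big]=\sqrt m\,\mathbb Eh_m^2\ge(1-1/e)\sqrt m .$$

We need this quantity to be $\tilde O(1)$, even though the server never sees the $J_i$.

### 3.2 Our solution: exact fractional balancing, then unbiased rounding

We first find fractional signs $x\in[-1,1]^m$ with $\sum_ix_iy_i=0$, of which at most $d$ lie strictly between $-1$ and $1$. We then round these to signs $s$ with $\mathbb E[s\mid x]\approx x$. The gradient error now comes entirely from rounding. It is therefore nearly uncorrelated with $\sum_ix_iJ_i$ **for every choice of the unseen matrices $J_i$**, and only the rounded coordinates contribute to the bias.

The first stage is the flight phase of the *cube method* from survey sampling [7, 10]. For the second stage we tilt the self-balancing walk, so that rounding errors do not accumulate over the epoch. Let $\sigma$ be the noise bound in Assumption 1 below, and set

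$$\Lambda=\log\big((d+1)N^5\big),\qquad A=128\sigma^2\Lambda .$$

We write $\operatorname{clip}$ for projection onto $[-\frac12,\frac12]$.

**Algorithm 1: $\mathsf{CubeBalance}$**

**Input:** running sum $h$ and vectors $y_1,\dots,y_m$.

1. Set $x=0$. While $I=\{i:|x_i|<1\}$ has more than $d$ elements:
   - Choose $v\ne0$, supported on the first $d+1$ elements of $I$, with $\sum_iv_iy_i=0$. Use a fixed rule that depends only on $I$ and the $y_i$.
   - Take the largest $a,b>0$ such that $x+av$ and $x-bv$ lie in $[-1,1]^m$.
   - Move to $x+av$ with probability $b/(a+b)$, and otherwise to $x-bv$.
2. For $i=1,\dots,m$:
   - Draw $s_i\in\{\pm1\}$ with mean $x_i-(1-x_i^2)\operatorname{clip}(\langle h,y_i\rangle/A)$.
   - Update $h\leftarrow h+(s_i-x_i)y_i$.

**Return:** $s$ and $h$.

The means are valid because $|x|+(1-x^2)/2\le1$. Each call adds exactly $\sum_is_iy_i$ to $h$. When $m\le d$, the first stage does nothing and we recover a clipped $\mathsf{PairBalance}$.

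### 3.3 The complete algorithm

We group the $T$ epochs into $K=T/2$ rounds, and let $w_t$ be the weights at the start of round $t$. The initial permutations are arbitrary.

**Algorithm 2: Cube-GraB, round $t$**

1. The server sets $h=0$. The workers run (1) with permutations $\pi_{t,i}$.
2. After each step $2k$ of this epoch, the server does the following:
   - It subtracts worker $i$'s gradient at step $2k$ from its gradient at step $2k-1$. It projects the result onto the ball of radius $2\sigma$ to obtain $y_{k,i}$.
   - It computes $(s_k,h)\leftarrow\mathsf{CubeBalance}(h,y_{k,1},\dots,y_{k,m})$.
   - If $s_{k,i}=1$, it sets $\pi_{t+1,i}(k)=\pi_{t,i}(2k-1)$ and $\pi_{t+1,i}(n+1-k)=\pi_{t,i}(2k)$. Otherwise, it exchanges these assignments.
3. The workers run a second epoch with each $\pi_{t,i}$ reversed.

Apart from the permutations, the server stores $O(md)$ numbers. Each call to $\mathsf{CubeBalance}$ takes $O(md^3)$ operations, since each iteration of its first stage fixes a coordinate.

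## 4 Convergence Analysis

We now state the guarantees for Cube-GraB. The first three assumptions are required for all $i$ and $j$.

**Assumption 1 (Bounded Gradient Variance).** $\|\nabla f^i(w;j)-\nabla f^i(w)\|\le\sigma$ for all $w$.

**Assumption 2 (Smoothness).** $\nabla f^i(\cdot\,;j)$ is $L$-Lipschitz.

**Assumption 3 (Hessian Smoothness).** $\nabla^2f^i(\cdot\,;j)$ is $M$-Lipschitz.

Assumption 3 is our only addition to those of [8]. It holds, for example, for logistic regression. We need no bound on data heterogeneity, and $L$ is at most the cross-norm constant $L_{2,\infty}$ of [8]. Define $F_1=f(w_1)-f^*$ and

$$r=\min\{d,m\},\qquad\omega=\min\{1,d^2/m\},\qquad R=\frac{32\sigma\Lambda\sqrt d}{m},\qquad\bar L=\max\{L,\sqrt{MR}\},$$

$$\rho=\frac{L\sigma r\Lambda}{m^2},\qquad\beta=LR\Lambda\sqrt\omega,\qquad\gamma=2n\alpha\bar L,\qquad V^2=\rho^2+\gamma\beta^2+\gamma^2\bar L^2R^2 .$$

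Throughout, $\gamma_0>0$ is a sufficiently small absolute constant.

**Theorem 1.** *Under Assumptions 1–3, if $\gamma\le\gamma_0$, then*

$$\frac1K\sum_{t=1}^K\mathbb E\|\nabla f(w_t)\|^2\lesssim\frac{F_1}{\alpha nT}+\frac{\gamma^2(\sigma+R)^2}{T}+\alpha^2V^2 .$$

*For all sufficiently large $T$, the choice $\alpha=(F_1/(\rho^2nT))^{1/3}$ makes this*

$$\tilde O\left(\Big(\frac{F_1L\sigma r}{m^2nT}\Big)^{2/3}\right).$$

*If $d,L,M,\sigma,F_1$ are constants, then for every even $T$ a suitable $\alpha$ makes it*

$$\tilde O\left(\frac1{(m^2nT)^{2/3}}+\frac1{(mn)^{2/5}T^{4/5}}+\frac1T\right).$$

The middle term is a weighted geometric mean of $(mnT)^{-2/3}$ and $1/T$. The last bound is thus never worse than CD-GraB's, up to logarithms. We obtain a faster rate under one more condition.

**Assumption 4 (P.L. Condition).** $\|\nabla f(w)\|^2\ge2\mu(f(w)-f^*)$ for all $w$, where $0<\mu\le L$.

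**Theorem 2.** *Under Assumptions 1–4, set*

$$\Lambda'=\log\Big(e+\big(F_1+(\sigma+R)^2/L\big)\frac{\mu^3n^2T^2}{\rho^2}\Big),\qquad\alpha=\frac{\Lambda'}{\mu nT}.$$

*If $T\ge2\Lambda'\bar L/(\gamma_0\mu)$, then*

$$\mathbb Ef(w_{K+1})-f^*=\tilde O\left(\frac{L^2\sigma^2r^2}{\mu^3m^4n^2T^2}+\frac{\bar L^3\sigma^2d\,\omega}{\mu^4m^2n^2T^3}+\frac{\bar L^4\sigma^2d}{\mu^5m^2n^2T^4}\right).$$

The first term dominates when $T\ge dm\bar L^3/(\mu L^2)$. If all parameters except $m,n,T$ are constants, the bound simplifies to

$$\tilde O\left(\frac1{(mnT)^2}\Big(\frac1{m^2}+\frac1{T^2}\Big)\right).$$

**This improves on CD-GraB's guarantee by a factor of $\min\{m,T\}^2$, up to logarithms.** We prove both theorems in Appendix C.

## 5 The Limits of Coordination: Matching Lower Bounds

We next show that no ordering rule improves these leading terms. A *run* consists of $nT$ steps of the form (1). At each step, every worker may use any of its examples, and the learning rate may be any number in $[0,2/L]$. These choices may use complete knowledge of the losses. The bounds hold for every run, so they also cover randomized rules.

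**Theorem 3.** *There is an absolute constant $C_0$ such that the following hold for every $m$, every even $n$, and all $L,\sigma>0$ and $M\ge L^2/\sigma$.*

*(a) Let $d\ge2$ and $L\ge C_0\mu$. There are losses satisfying Assumptions 1–4 and an initial point such that every run with $nT\ge(L/\mu)^2$ ends at a point $w$ with*

$$f(w)-f^*\gtrsim\frac{L^2\sigma^2r^2}{\mu^3m^4n^2T^2}.$$

*When $L=C_0\mu$, each of these losses is $\mu$-strongly convex.*

*(b) Let $d\ge3$ and $F>0$, and let $T$ be sufficiently large. There are losses satisfying Assumptions 1–3 and an initial point with $F_1\le F$ such that every iterate of every run with a constant learning rate satisfies*

$$\|\nabla f(w)\|^2\gtrsim\Big(\frac{FL\sigma r}{m^2nT}\Big)^{2/3}.$$

Part (a) matches the leading term of Theorem 2 in all of $L,\mu,\sigma,d,m,n,T$. In particular, the transition at $m\approx d$ belongs to the problem itself. Our last result shows that Assumption 3 cannot be dropped.

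**Theorem 4.** *Let $d=2$ and $L\ge12\mu$. For every $m$ and even $n$, there are $\mu$-strongly convex losses satisfying Assumptions 1 and 2, and an initial point, such that every run ends at a point $w$ with*

$$f(w)-f^*\gtrsim\frac{\sigma^2}{\mu m^2n^2T^2}.$$

All workers in this instance have the same local objective. Hence the P.L. rate of CD-GraB is optimal in $m,n,T$ under the assumptions of [8].

## 6 Conclusion and Future Work

Coordination lets a server control the correlation between curvature errors and gradient errors, as well as the size of the gradient errors. With Lipschitz Hessians, this turns a linear speedup into a quadratic one when there are more workers than dimensions. Because the gain comes from the composition of the minibatches, it is also available to one machine with batch size $m$.

Our results are theoretical, and we report no experiments. The upper bounds hold in expectation and require a known noise bound. The lower bounds concern SGD iterates, and do not cover averaged or extrapolated outputs. The two match only for large $T$; with other parameters fixed, $T\gtrsim m$ suffices in the P.L. case, up to logarithms. The optimal rate for $T\ll m$ remains open. It would also be useful to replace $d$ by an approximate gradient rank, as in [5], so that the result applies to larger models.

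## References

[1] R. Alweiss, Y. P. Liu, M. Sawhney. Discrepancy minimization via a self-balancing walk. STOC, 2021.

[2] S. Arora, Z. Li, K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. ICLR, 2019.

[3] I. Bárány, V. S. Grinberg. On some combinatorial questions in finite-dimensional spaces. Linear Algebra and its Applications, 1981.

[4] J. Beck, T. Fiala. "Integer-making" theorems. Discrete Applied Mathematics, 1981.

[5] A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, L. Mackey. Low-rank thinning. ICML, 2025.

[6] J. Cha, J. Lee, C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. ICML, 2023.

[7] G. Chauvet, Y. Tillé. A fast algorithm for balanced sampling. Computational Statistics, 2006.

[8] A. F. Cooper, W. Guo, K. Pham, T. Yuan, C. F. Ruan, Y. Lu, C. De Sa. Coordinating distributed example orders for provably accelerated training. NeurIPS, 2023.

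[9] F. Cosentino, H. Oberhauser, A. Abate. Carathéodory sampling for stochastic gradient descent. arXiv preprint, 2020.

[10] J.-C. Deville, Y. Tillé. Efficient balanced sampling: The cube method. Biometrika, 2004.

[11] R. Dwivedi, L. Mackey. Kernel thinning. arXiv:2105.05842, 2021.

[12] M. Gürbüzbalaban, A. Ozdaglar, P. A. Parrilo. Why random reshuffling beats stochastic gradient descent. Mathematical Programming, 2021.

[13] J. Li. Centered permutation prefixes for SGD with random reshuffling: Sharp rates, Hölder geometry, and composite proximal extensions. arXiv:2609.04578, 2026.

[14] Y. Lu, W. Guo, C. De Sa. GraB: Finding provably better data permutations than random reshuffling. NeurIPS, 2022.

[15] L. M. Nguyen, D. T. Phan, J. Kalagnanam. Learning to shuffle: Block reshuffling and reversal schemes for stochastic optimization. arXiv:2604.00260, 2026.

[16] S. Rajput, K. Lee, D. Papailiopoulos. Permutation-based SGD: Is random optimal? ICLR, 2022.

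[17] L. Shaw, P. A. Whalley. Randomised splitting methods and stochastic gradient descent. arXiv:2504.04274, 2025.

[18] S. L. Smith, B. Dherin, D. G. T. Barrett, S. De. On the origin of implicit regularization in stochastic gradient descent. ICLR, 2021.

[19] C. Yun, S. Rajput, S. Sra. Minibatch vs local SGD with shuffling: Tight convergence bounds and beyond. ICLR, 2022.

## A Glossary

| Symbol | Meaning |
|---|---|
| $m,\ n,\ N$ | Workers, examples per worker, total examples |
| $T,\ K$ | Epochs and two-epoch rounds |
| $r$ | Maximum number of fractional signs per call |
| $R$ | Bound on the idealized gradient prefix sums |
| $\rho,\ \beta$ | Scales of the mean and root mean square of the product in (2) |
| $\eta=2n\alpha,\ \gamma=\eta\bar L$ | Total learning rate of a round, and its normalized value |

## B Relation to Prior Techniques

The pairing and reordering rule is that of [8]. The first stage of $\mathsf{CubeBalance}$ is from [7, 10], and its use of linear dependence goes back to [3, 4]. The exponential-moment induction in Lemma 1 adapts [1, 11]. Reversing alternate epochs is from [16]. The proof of Theorem 3 uses the observation, familiar from normalization layers [2], that gradient steps on a scale-invariant function increase the norm.

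Our contributions are the decorrelation bound in Lemma 1(d), its propagation through online reordering, and the lower-bound constructions.

## C Proof Results

We analyze one pass of balancing (C.1), track its effect across rounds (C.2), and expand one round of SGD (C.3). We then prove the upper bounds (C.4) and the lower bounds (C.5).

### C.1 Analyzing one pass of $\mathsf{CubeBalance}$

**Lemma 1.** *For $k\in[n/2]$ and $i\in[m]$, fix vectors $y_{k,i}$ of norm at most $2\sigma$ and symmetric matrices $J_{k,i}$ of norm at most $2L$. Run $\mathsf{CubeBalance}$ for $k=1,\dots,n/2$, starting from $h=0$. There is an event $\mathcal E$ with $\Pr(\mathcal E^c)\le N^{-4}$ such that*

$$z_k=\mathbf 1_{\mathcal E}\sum_{l\le k}\sum_is_{l,i}y_{l,i}\qquad\text{and}\qquad U_k=\sum_is_{k,i}J_{k,i}$$

*satisfy, for all $k$ and $l$:*

- *(a) $\|z_k\|\le mR$;*
- *(b) $\mathbb Ez_k=0$ and $\mathbb EU_k=0$;*
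- *(c) $\mathbb E\|U_k\|^2\lesssim L^2m^2\omega$;*
- *(d) $\|\mathbb E[U_kz_l]\|\lesssim m^2\rho$.*

*Proof.* Index the pairs by $p=(k-1)m+i\in[N/2]$, and let $h_p$ be the running sum after pair $p$. Thus $z_k=\mathbf 1_{\mathcal E}h_{km}$. The first stage never reads $h$, so we may generate all the fractional signs before rounding any of them. Write $\mathbb E_x$ and $\Pr_x$ for conditioning on all the fractional signs. Set

$$u_p=1-x_p^2,\qquad\theta_p=\langle h_{p-1},y_p\rangle/A,\qquad\mathcal E_p=\{|\theta_1|,\dots,|\theta_p|\le\tfrac12\}.$$

The event $\mathcal E_p$ is determined before $s_p$ is drawn.

**Exponential moments.** We claim that

$$\mathbb E_x\big[e^{\langle a,h_p\rangle}\mathbf 1_{\mathcal E_p}\big]\le e^{2A\|a\|^2}\qquad\text{whenever }\|a\|\le1/(4\sigma).\tag{3}$$

This holds for $p=0$. On $\mathcal E_p$, given the past, $s_p-x_p$ has mean $-u_p\theta_p$ and second moment $u_p+2x_pu_p\theta_p\le2u_p$. Put $\tau=\langle a,y_p\rangle$, so that $|\tau(s_p-x_p)|\le1$. Since $e^z\le1+z+z^2$ on $[-1,1]$, the conditional mean of $e^{\tau(s_p-x_p)}$ is at most $\exp(-u_p\theta_p\tau+2u_p\tau^2)$. The left side of (3) is therefore at most

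$$e^{2u_p\tau^2}\,\mathbb E_x\big[e^{\langle a',h_{p-1}\rangle}\mathbf 1_{\mathcal E_{p-1}}\big],\qquad a'=a-u_p\tau y_p/A .$$

Because $\|y_p\|^2\le A$, we have $\|a'\|^2\le\|a\|^2-u_p\tau^2/A$. Induction proves (3).

**Part (a).** For a unit vector $v$, Markov's inequality with $a=\pm v/(16\sigma)$ gives

$$\Pr\nolimits_x\big(|\langle v,h_p\rangle|>32\sigma\Lambda,\ \mathcal E_p\big)\le2e^{-\Lambda}.$$

Let $\mathcal E$ be the event that $|\langle v,h_p\rangle|\le32\sigma\Lambda$ for every $p$, where $v$ ranges over the coordinate vectors and the direction of $y_{p+1}$, when that is defined. The last of these tests implies $|\theta_{p+1}|\le\frac12$. Hence $\mathcal E_p$ holds at the first $p$ where a test fails, and $\mathcal E\subseteq\mathcal E_p$ for all $p$. A union bound gives

$$\Pr\nolimits_x(\mathcal E^c)\le N(d+1)e^{-\Lambda}=N^{-4}.$$

The coordinate tests prove (a).

**Part (b).** Negating all of $x$, $s$, and $h$ preserves the transition probabilities of both stages. It also preserves $\mathcal E$, and it negates $z_k$ and $U_k$.

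**Part (c).** Fix $k$ and omit it from the notation. The first stage is a martingale whose increments have at most $d+1$ nonzero entries. For each increment $\delta$, Cauchy–Schwarz gives the Frobenius bound

$$\Big\|\sum_i\delta_iJ_i\Big\|_F^2\le4d(d+1)L^2\|\delta\|^2.$$

Orthogonality of martingale increments then gives

$$\mathbb E\Big\|\sum_ix_iJ_i\Big\|_F^2\le4d(d+1)L^2\,\mathbb E\|x\|^2\le8d^2L^2m.$$

At most $r$ coordinates are rounded, so $\|\sum_i(s_i-x_i)J_i\|\le4Lr$. Together with the trivial bound $\|U_k\|\le2Lm$, this proves (c).

**Part (d).** We first bound the conditional mean of $z_l$. Deterministically, $\|h_p\|\le2\sigma N$ and $|\theta_p|\le N$. Moreover,

$$\mathbb E_xh_p=\big(I-u_py_py_p^\top/A\big)\mathbb E_xh_{p-1}+u_py_p\,\mathbb E_x[\theta_p-\operatorname{clip}\theta_p].$$

The matrix has norm at most one. Clipping occurs only on $\mathcal E^c$, so the last term has norm at most $2\sigma N^{-3}$. Consequently $\|\mathbb E_xh_p\|\le\sigma N^{-2}$, and $\|\mathbb E_xz_l\|\le\sigma N^{-2}+2\sigma N^{-3}\le2\sigma N^{-2}$. It follows that

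$$\Big\|\mathbb E_x\Big[\sum_ix_{k,i}J_{k,i}z_l\Big]\Big\|\le4L\sigma mN^{-2}\le4L\sigma .$$

Next, apply (3) with $a=\pm v/\sqrt{2A}$ for a unit vector $v$. Using $z^2\le e^z+e^{-z}$ gives $\mathbb E_x\langle v,z_l\rangle^2\le4eA$. Therefore

$$\big|\mathbb E_x\langle v,(s_{k,i}-x_{k,i})J_{k,i}z_l\rangle\big|\le2\,\mathbb E_x|\langle J_{k,i}v,z_l\rangle|\lesssim L\sqrt A .$$

This term vanishes unless $|x_{k,i}|<1$, which holds for at most $r$ indices. Summing both contributions and averaging over $x$ yields $\|\mathbb E[U_kz_l]\|\lesssim L\sigma r\sqrt\Lambda\le m^2\rho$. ∎

### C.2 Tracking the orders across rounds

**Notation.** Let $G_{t,1},\dots,G_{t,2n}$ be the minibatch gradient functions of round $t$, so that $G_{t,2n+1-j}=G_{t,j}$. Denote its iterates by $w_t=w_t^0,\dots,w_t^{2n}=w_{t+1}$. Set

$$\eta=2n\alpha,\qquad g_t=\nabla f(w_t),\qquad D_t=\frac{w_t-w_{t+1}}\eta,\qquad\Delta_t=\max_j\|w_t^j-w_t\| .$$

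The prefix sums $S_{t,j}(w)=\sum_{l\le j}(G_{t,l}(w)-\nabla f(w))$ satisfy $S_{t,0}=S_{t,n}=0$ and $S_{t,2n-j}=-S_{t,j}$. Within round $t$, define

$$Y_{k,i}(w)=\nabla f^i(w;\pi_{t,i}(2k-1))-\nabla f^i(w;\pi_{t,i}(2k)),\qquad J_{k,i}=\nabla Y_{k,i}(w_t).$$

Assumption 1 gives $\|Y_{k,i}\|\le2\sigma$. Since projection is nonexpansive,

$$\|y_{k,i}-Y_{k,i}(w_t)\|\le2L\Delta_t.\tag{4}$$

Let $\mathcal F_t$ contain the randomness of the rounds before $t$. It determines all iterates of round $t$, and hence all the $y_{k,i}$ and $J_{k,i}$. Lemma 1 thus applies conditionally on $\mathcal F_t$, and supplies $\mathcal E^t$, $z_{t,k}$, and $U_{t,k}$.

**Idealized prefix sums.** Consider the recursion

$$X_{t+1,k}=\tfrac12X_{t,2k}+\frac{Z_{t,k}}{2m},\qquad X_{t+1,n-k}=-\tfrac12X_{t,2k}+\frac{Z_{t,k}}{2m}\qquad(0\le k\le n/2),\tag{5}$$

where $Z_{t,0}=0$ and $X_{t,0}=X_{t,n}=0$. By the reordering rule, $S_{t,j}(w)$ obeys (5) for every fixed $w$, with $Z_{t,k}=\sum_{l\le k}\sum_is_{l,i}Y_{l,i}(w)$. We define two more sequences by (5), both identically zero at $t=1$:

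- vectors $\hat S_{t,j}$, using $Z_{t,k}=z_{t,k}$;
- matrices $P_{t,j}$, using $Z_{t,k}=\sum_{l\le k}U_{t,l}$.

Both are $\mathcal F_t$-measurable. Put $Q_{t,j}=P_{t,j}-P_{t,j-1}$ and

$$e_t=\max_{j\le n}\|S_{t,j}(w_t)-\hat S_{t,j}\|,\qquad\tilde e_t=\max_{j\le n}\|\nabla S_{t,j}(w_t)-P_{t,j}\|,$$

$$c_t=\max_{j,l\le n}\big|\mathbb E\langle g_t,Q_{t,j}\hat S_{t,l}\rangle\big| .$$

We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Lemma 2.** *We have $\|\hat S_{t,j}\|\le R$ and $\|Q_{t,j}\hat S_{t,l}\|_{L^2}\lesssim\beta$. Also $e_1\le n\sigma$, $\tilde e_1\le2nL$, and $c_1=0$. For an absolute constant $C$,*

$$e_{t+1}\le\tfrac12e_t+3nL\Delta_t+n\sigma\mathbf 1_{(\mathcal E^t)^c},\tag{6}$$

$$\tilde e_{t+1}\le\tfrac12\tilde e_t+2nM\eta\|D_t\|,\tag{7}$$

$$c_{t+1}\le\tfrac12c_t+C\rho\|g_t\|_{L^2}+C\gamma\beta\|D_t\|_{L^2}.\tag{8}$$

*Proof.* The initial bounds are immediate. The bound on $\hat S$ follows by induction from (5) and Lemma 1(a).

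Taking differences in (5), the matrices $Q_{t+1,k}$ and $Q_{t+1,n+1-k}$ equal

$$\tfrac12(Q_{t,2k-1}+Q_{t,2k})\pm U_{t,k}/(2m).\tag{9}$$

Let $\mathcal A$ be the averaging map in (9), and measure the entries of a sequence in $L^2$. This map does not increase the largest entry. On sequences with sum zero, it preserves the zero sum and reduces the largest prefix sum by a factor of at least two. On such sequences, $\mathcal A^p$ therefore multiplies the largest entry by at most $\min\{1,n2^{-p}\}$. The terms $\pm U_{t,k}/(2m)$ have sum zero. Unrolling (9) and applying Lemma 1(c) gives

$$\|Q_{t,j}\|_{L^2}\lesssim L\sqrt\omega\sum_{p\ge0}\min\{1,n2^{-p}\}\lesssim L\Lambda\sqrt\omega .$$

Multiplying by $R$ gives the bound $\beta$.

For (6), first compare $S_{t+1,j}(w_t)$ with $\hat S_{t+1,j}$ using (5). The old terms contribute at most $e_t/2$. By (4), replacing $Y$ by $y$ contributes at most $nL\Delta_t/2$. The indicator in $z_{t,k}$ contributes at most $n\sigma\mathbf 1_{(\mathcal E^t)^c}$. Finally, $S_{t+1,j}$ is $2nL$-Lipschitz, so moving to $w_{t+1}$ adds at most $2nL\Delta_t$.

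For (7), differentiate the recursion for $S$ at $w_t$. Its new terms are exactly those of $P$. Then move to $w_{t+1}$, using that $\nabla S_{t+1,j}$ is $2nM$-Lipschitz.

For (8), multiply (9) by the recursion for $\hat S$. The two cross terms have conditional mean zero by Lemma 1(b). Hence, for indices $k,k'$ determined by $j,l$,

$$\mathbb E[Q_{t+1,j}\hat S_{t+1,l}\mid\mathcal F_t]=\pm\tfrac14(Q_{t,2k-1}+Q_{t,2k})\hat S_{t,2k'}\pm\frac{\mathbb E[U_{t,k}z_{t,k'}\mid\mathcal F_t]}{4m^2}.$$

The last term has norm $O(\rho)$ by Lemma 1(d). Pairing with $g_t$ and taking expectations gives the first two terms of (8). Replacing $g_t$ by $g_{t+1}$ adds the third, by Cauchy–Schwarz and $\|g_{t+1}-g_t\|\le\gamma\|D_t\|$. ∎

### C.3 Expanding one round of SGD

The next lemma is the rigorous form of (2).

**Lemma 3.** *Suppose $\gamma\le\frac12$. Then $\Delta_t\le2(\eta\|g_t\|+\alpha R+\alpha e_t)$. Moreover, $D_t=g_t+\alpha b_t+\xi_t$, where*

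$$b_t=\frac1{2n}\sum_{j=1}^nQ_{t,j}(\hat S_{t,j}-\hat S_{t,j-1}),\qquad\|\xi_t\|\lesssim\gamma\|g_t\|+\alpha Le_t+\alpha R\tilde e_t+\alpha\gamma\bar LR .$$

*In particular, $\|b_t\|_{L^2}\lesssim\beta$ and $|\mathbb E\langle g_t,b_t\rangle|\le c_t$.*

*Proof.* We omit $t$, and extend $\hat S$ by $\hat S_{2n-j}=-\hat S_j$. By smoothness,

$$\|w^j-w+\alpha jg+\alpha S_j(w)\|\le\gamma\Delta .$$

This gives the bound on $\Delta$, and then

$$\|w^j-(w-\alpha\hat S_j)\|\lesssim\eta\|g\|+\alpha e+\alpha\gamma R.$$

Use Assumption 2 to replace $w^{j-1}$ by $w-\alpha\hat S_{j-1}$, and Assumption 3 to expand around $w$:

$$G_j(w^{j-1})=G_j(w)-\alpha\nabla G_j(w)\hat S_{j-1}+O\big(\gamma\|g\|+\alpha Le+\alpha\gamma LR+\alpha^2MR^2\big).$$

Here $\alpha^2MR^2\le\alpha\gamma\bar LR$.

Now average over $j\in[2n]$. The terms $G_j(w)$ average to $g$. For $j\le n$, the function $G_j$ occurs once with prefix $\hat S_{j-1}$ and once with prefix $-\hat S_j$. The linear terms thus average to

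$$\frac\alpha{2n}\sum_{j=1}^n\nabla G_j(w)(\hat S_j-\hat S_{j-1}).$$

The increments of $\hat S$ sum to zero, so we may subtract $\nabla^2f(w)$ from each $\nabla G_j(w)$. The resulting matrix is within $2\tilde e$ of $Q_j$, which proves the expansion. The last two claims follow from Lemma 2 and the definition of $c_t$. ∎

### C.4 Proof of Theorems 1 and 2

We combine the preceding lemmas into one inequality. Let $F_t=\mathbb Ef(w_t)-f^*$. Fix $q\in[\frac34,1]$, and for a random sequence $X$ define

$$|X|^2=\sum_{t=1}^Kq^{K-t}\,\mathbb E\|X_t\|^2 .$$

Also set $W^2=\sum_{t=1}^Kq^{K-t}$ and $B=\gamma(\sigma+R)q^{K/2}+\alpha VW$.

**Lemma 4.** *If $\gamma\le\gamma_0$, then, for an absolute constant $C$,*

$$\sum_{t=1}^Kq^{K-t}(F_{t+1}-F_t)\le-\frac\eta2|g|^2+C\eta B^2 .$$

*Proof.* If nonnegative numbers satisfy $a_{t+1}\le a_t/2+a'_t$, then summing and rearranging gives

$$\sum_{t=1}^Kq^{K-t}a_t\le4\Big(q^Ka_1+\sum_{t=1}^Kq^{K-t}a'_t\Big).\tag{10}$$

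We can also apply this to squares, since $a_{t+1}^2\le a_t^2/2+2(a'_t)^2$.

Applying it to (6), and using the bound on $\Delta_t$, gives

$$|e|\lesssim n\sigma q^{K/2}+n\gamma|g|+\gamma RW+\gamma|e|+n\sigma N^{-2}W .$$

For small $\gamma_0$ we absorb $\gamma|e|$ into the left side. Since $Ln\sigma N^{-2}\le\rho$, we obtain $\alpha L|e|\lesssim\gamma^2|g|+B$. In the same way, (7) and $\eta^2MR\le\gamma^2$ give $\alpha R|\tilde e|\lesssim\gamma^2|D|+B$. Lemma 3 now yields

$$|\xi|\lesssim\gamma|g|+\gamma^2|D|+B,\qquad|D|\lesssim|g|+\alpha\beta W+|\xi| .$$

Because $\sqrt\gamma\,\alpha\beta W\le B$, a second absorption gives

$$|\xi|\lesssim\gamma|g|+B,\qquad\sqrt\gamma\,|D|\lesssim\sqrt\gamma\,|g|+B.\tag{11}$$

Next, (8), (10), Cauchy–Schwarz, and (11) give

$$\alpha\sum_tq^{K-t}c_t\lesssim\alpha\rho W|g|+\alpha\gamma\beta W|D|\lesssim B|g|+B^2.\tag{12}$$

Finally, smoothness of $f$ and Lemma 3 imply

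$$F_{t+1}-F_t\le-\eta\,\mathbb E\|g_t\|^2+\eta\alpha c_t+\eta\,\mathbb E\big[\|g_t\|\|\xi_t\|\big]+\frac{\eta\gamma}2\,\mathbb E\|D_t\|^2 .$$

By (11) and (12), the weighted sum of the right side is at most $-\eta|g|^2+C\eta(\gamma|g|^2+B|g|+B^2)$. Young's inequality and a small choice of $\gamma_0$ finish the proof. ∎

*Proof of Theorem 1.* Take $q=1$ in Lemma 4. The left side is at least $-F_1$, and $\eta K=\alpha nT$. Dividing by $\eta K$ proves the first claim.

If $\alpha=(F_1/(\rho^2nT))^{1/3}$, then $\gamma\to0$ and $V\to\rho$ as $T\to\infty$. This proves the second claim.

For the third, the inequality $\alpha^3n/m^3\le\alpha^2/m^4+\alpha^4n^2/m^2$ shows that $\alpha^2V^2=\tilde O(\alpha^2/m^4+\alpha^4n^2/m^2)$. Substitute

$$\alpha=\min\left\{\frac{\gamma_0}{2n\bar L},\ \Big(\frac{m^4}{nT}\Big)^{1/3},\ \Big(\frac{m^2}{n^3T}\Big)^{1/5}\right\}.\qquad∎$$

*Proof of Theorem 2.* The condition on $T$ says that $\gamma\le\gamma_0$. Take $q=1-\eta\mu\ge\frac34$. Assumption 4 gives $\frac\eta2\mathbb E\|g_t\|^2\ge(1-q)F_t$, so Lemma 4 telescopes to

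$$F_{K+1}\le q^KF_1+C\eta B^2.$$

Since $\eta W^2\le1/\mu$, $\eta\le1/L$, and $q^K\le e^{-\Lambda'}$,

$$F_{K+1}\lesssim e^{-\Lambda'}\Big(F_1+\frac{(\sigma+R)^2}L\Big)+\frac{\alpha^2V^2}\mu\lesssim\frac{(\Lambda')^2V^2}{\mu^3n^2T^2}.$$

Substituting $\gamma=2\Lambda'\bar L/(\mu T)$ into $V^2$ gives the three stated terms. ∎

### C.5 Proof of Theorems 3 and 4

Both constructions have a potential that every step pushes away from zero. The next lemma shows that no learning-rate schedule can reduce such a potential quickly.

**Lemma 5.** *Let $a,b,v_0>0$ and $0\le\alpha_k\le1/a$. Suppose that*

$$v_{k+1}\ge\min\{v_k,\ v_0,\ (1-a\alpha_k)v_k+b\alpha_k^2\}.\tag{13}$$

*Then $v_{nT}\ge\delta/2$, where $\delta=\min\{v_0,\ 2b/(a^2nT)\}$.*

*Proof.* Let $\delta_k=\delta(1-k/(2nT))$. If $v_k\ge\delta_k$, then the last entry in (13) is at least

$$\delta_k-a\alpha_k\delta+b\alpha_k^2\ge\delta_k-\frac{a^2\delta^2}{4b}\ge\delta_{k+1}.$$

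The other two entries are also at least $\delta_{k+1}$. The claim follows by induction. ∎

*Proof of Theorem 3(a).* The rescaling $f\mapsto(\sigma^2/L)f(Lw/\sigma)$ lets us assume that $L=\sigma=1$ and $M\ge1$. Learning rates then lie in $[0,2]$. Let $p=\min\{m,d-1\}\ge r/2$, and write $w=(x,y)\in\mathbb R\times\mathbb R^p$. Any remaining coordinates carry the loss $\mu\|\cdot\|^2$ and start at zero, where they stay.

**Construction.** Let $e_0=(1,0)$ and $\ell=\|w+e_0\|$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[4,\infty)$. For $\varepsilon\le1/10$, define

$$u(w)=y\big[1+\chi(\|w\|^2/\varepsilon^2)(1/\ell-1)\big].$$

Thus $u=y/\ell$ when $\|w\|\le\varepsilon$, and $u=y$ when $\|w\|\ge2\varepsilon$. The product rule gives $\|u-y\|\lesssim\varepsilon\|y\|$ and $\|D^k(u-y)\|\lesssim\varepsilon^{2-k}$ for $k=1,2,3$, with constants independent of $p$. Fix a small absolute $\varepsilon$ such that

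$$\|u-y\|\le\|y\|/10,\qquad\|Du-(0,I)\|\le1/10.\tag{14}$$

Set

$$f(w)=\mu x^2+\frac\lambda2\|u(w)\|^2,\qquad f^i(w;j)=f(w)+(-1)^j\frac{\lambda\varepsilon}8u_i(w)\quad(i\le p),$$

and let $f^i(w;j)=f(w)$ for $i>p$. Every local objective equals $f$, and $f^*=0$. The second and third derivatives of $u$ are bounded and vanish for $\|w\|\ge2\varepsilon$. Hence Assumptions 1–3 hold for a sufficiently small absolute $\lambda\le1/10$. Put $C_0=2/\lambda$, so that $2\mu\le\lambda$.

For $\Phi=(x,u)$ we have $\nabla f=D\Phi^\top(2\mu x,\lambda u)$. By (14),

$$\|\nabla f\|^2\ge0.81\big(4\mu^2x^2+\lambda^2\|u\|^2\big)\ge2\mu f,$$

which is Assumption 4. If $2\mu=\lambda$, each example has Hessian $\lambda(D\Phi^\top D\Phi+O(\varepsilon))$. This is at least $\mu I$ when $\varepsilon$ is small enough.

**One step.** Whichever examples are selected, a step has the form

$$w'=w-\alpha\big(2\mu xe_0+Du^\top(\lambda u+z)\big),\qquad\|z\|=\zeta:=\frac{\lambda\varepsilon\sqrt p}{8m}.$$

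Our potential is $v=\ell-1$. Start at $(v_0,0)$, where $v_0=\zeta^2/(32\lambda^2)\le\varepsilon/8$. We show by induction that

$$\|y\|\le\varepsilon/4,\qquad x\ge-\varepsilon/4,\qquad v\ge0,\tag{15}$$

and that (13) holds with $a=2\mu$ and $b=\zeta^2/16$.

First, (14) and (15) give

$$\|y'\|\le(1-0.79\alpha\lambda)\|y\|+1.1\alpha\zeta\le\varepsilon/4,\qquad|x'-(1-2\mu\alpha)x|\le\varepsilon/100 .$$

If $x>\varepsilon/4$, it follows that $v'\ge x'\ge\varepsilon/8\ge v_0$.

Otherwise $\|w\|<\varepsilon$, so $u=y/\ell$ near $w$. Each $\nabla u_i$ is then orthogonal to the radial unit vector $\hat n=(w+e_0)/\ell$. The first coordinate of $\hat n$ is $\hat n_0=\sqrt{1-\|u\|^2}$, and $x=\ell\hat n_0-1\le v-\|u\|^2/2$. The component of $w'+e_0$ along $\hat n$ is therefore

$$\ell-2\mu\alpha x\hat n_0\ge1+v-2\mu\alpha\big(v-\|u\|^2/2\big)_+ .\tag{16}$$

The orthogonal component is $-\alpha\tau$, where

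$$\tau=Du^\top(\lambda u+z)+2\mu x(e_0-\hat n_0\hat n),\qquad\|e_0-\hat n_0\hat n\|=\|u\|.$$

There are two cases.

- If $\lambda\|u\|\ge\zeta/4$, then (16) gives $v'\ge\min\{v,\|u\|^2/2\}\ge\min\{v,v_0\}$.
- If $\lambda\|u\|<\zeta/4$, then $\|\tau\|\ge0.9\cdot\frac34\zeta-|x|\zeta/4\ge\zeta/2$. By (16) and Pythagoras' theorem,

$$1+v'\ge\sqrt{\big(1+(1-2\mu\alpha)v\big)^2+\alpha^2\zeta^2/4}\ge1+(1-2\mu\alpha)v+\alpha^2\zeta^2/16 .$$

This proves (13), and hence $v'\ge0$. Since $x'>-1$, we also get $1+x'\ge\sqrt{1-\|y'\|^2}\ge1-\varepsilon/4$. This restores (15).

**Conclusion.** When $nT\ge\mu^{-2}$, Lemma 5 gives $v\ge\zeta^2/(64\mu^2nT)$ at the end of the run. By (14) and $\|w\|\ge v$,

$$f(w)\ge0.8\mu\|w\|^2\ge0.8\mu v^2\gtrsim\frac{p^2}{\mu^3m^4n^2T^2}.$$

Undoing the rescaling proves the claim. ∎

*Proof of Theorem 3(b).* Normalize as above, and use the same construction with

$$p=\min\{m,d-2\}\ge r/3,\qquad\mu=\Big(\frac{Fm^4}{p^2nT}\Big)^{1/3},\qquad g=\frac{\mu p}{m^2}=\Big(\frac{Fp}{m^2nT}\Big)^{1/3}.$$

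Reserve one further coordinate $s$, starting at zero, on which every example has loss $\varphi(s)=(F/4)\sin(\lambda gs/F)$. As $T\to\infty$, both $\mu$ and $g$ tend to zero. For large $T$, we therefore have $2\mu\le\lambda$ and $F_1\le F$, and Assumptions 1–3 hold.

If $\alpha\ge\mu/\lambda^2$, then $b\alpha\ge av_0$, so (13) keeps $v\ge v_0$ throughout. The P.L. inequality in the coordinates $(x,y)$ gives $\|\nabla f\|^2\ge1.6\mu^2v_0^2\gtrsim g^2$.

If $\alpha<\mu/\lambda^2$, then $|\lambda gs/F|\le\alpha nT\lambda^2g^2/(4F)\le1/4$ throughout. Hence $|\varphi'(s)|\ge\lambda g/5$.

In both cases $\|\nabla f\|^2\gtrsim g^2$, and rescaling proves the claim. ∎

*Proof of Theorem 4.* For $w=(x,y)\in\mathbb R^2$, let

$$f(w)=\mu\big(3x^2+y^2-x\|w\|/3\big),\qquad f^1(w;j)=f(w)+(-1)^j\sigma y,$$

and let every other example have loss $f$. The function $x\|w\|$ is continuously differentiable, and its Hessian has norm at most $3$ away from the origin. All the losses are therefore $\mu$-strongly convex and $7\mu$-smooth. The minimizer of $f$ is the origin, and $f\ge\mu\|w\|^2/2$.

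Put $\nu=\sigma/m$. We have $\partial_xf\le6\mu x-\mu|y|/3$, and $\partial_yf$ equals $\mu y$ times a number in $[5/3,7/3]$. Since $6\mu\alpha\le1$, every step satisfies

$$x'\ge(1-6\mu\alpha)x+\alpha\mu|y|/3,\qquad(y')^2\ge(1-6\mu\alpha)y^2-2\alpha\nu|y|+\alpha^2\nu^2 .$$

The terms in $|y|$ cancel in the potential $v=x+\mu y^2/(6\nu)$, leaving

$$v'\ge(1-6\mu\alpha)v+\mu\nu\alpha^2/6 .$$

Start at $(\nu/\mu,0)$. Lemma 5 gives $v\ge\nu/(216\mu nT)$ at the end of the run. If $x\ge v/2$, then $f\ge\mu v^2/8$. Otherwise $\mu y^2\ge3\nu v$, and so $f\ge3\nu v/2$. In either case,

$$f(w)-f^*\gtrsim\frac{\sigma^2}{\mu m^2n^2T^2}.\qquad∎$$
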